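# ON THE GAP BETWEEN THE UPPER AND LOWER MOREAU–YOSIDA APPROXIMATES: BILINEAR PERTURBATIONS, A CONVERSE TO THE MINIMAX THEOREM AND SHARP LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper and lower Moreau–Yosida approximates of a closed convex-concave function coincide. We examine how far this property extends to other functions. Let $L$ be continuous on $\mathbf R^n\times\mathbf R^m$, and let
$$K=L+\frac{|x|^2}{2\lambda}-\frac{|y|^2}{2\mu}$$
satisfy a superlinear growth condition. We prove that the matrices $B$ for which the two approximates of $L+\langle Bx\mid y\rangle$ coincide form an algebraic set. If $n=m$ and $K$ is not convex-concave, this set lies in a hypersurface $\det(B-A)=0$, and each such hypersurface occurs. Hence $n+1$ suitable bilinear perturbations, and no fewer, detect convex-concavity.

For $n=m$, $\lambda=\mu=1$ and 1-Lipschitz $L$, we bound the largest gap from below in terms of the distance $\delta$ from $K$ to the convex-concave functions. The optimal order is $\delta^3$ when $B$ ranges over the orthogonal matrices, and $\delta^{2n+1}$ when $B=tI$, $|t|\le1$. In infinite dimension no bounded family of perturbations suffices.

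## 1. INTRODUCTION

In [2], H. Attouch and R. Wets attached to a bivariate function $L$ its upper and lower Moreau–Yosida approximates
$$L^\uparrow_{\lambda,\mu}(x,y)=\inf_\xi\sup_\eta\Big\{L(\xi,\eta)+\frac{|x-\xi|^2}{2\lambda}-\frac{|y-\eta|^2}{2\mu}\Big\}\tag{1.1}$$
and $L^\downarrow_{\lambda,\mu}$, in which the two operations are exchanged. H. Attouch, D. Azé and R. Wets proved that they are equal when $L$ is closed and convex-concave ([1], Theorem 5.1 a). Their characterization of Mosco epi/hypo-convergence is stated in terms of this common value. Our purpose is to find out how much of the hypothesis is needed, by studying the *gap*
$$\Delta(L)=\sup_{x,y}\big(L^\uparrow_{\lambda,\mu}-L^\downarrow_{\lambda,\mu}\big)(x,y).\tag{1.2}$$

The gap does vanish for some other functions. It is enough that
$$K=L+Q,\qquad Q(x,y)=\frac{|x|^2}{2\lambda}-\frac{|y|^2}{2\mu},\tag{1.3}$$
be convex-concave and coercive; this is the setting of B. Grimmer, H. Lu, P. Worah and V. Mirrokni [8]. The gap also vanishes for separable functions $f(x)-g(y)$, and in problems with hidden convexity such as the trust region problem ([4], [10]). Upper bounds for duality gaps in terms of lack of convexity go back to J.-P. Aubin and I. Ekeland [3]. One may also view (1.2) as the commutator of two Hamilton–Jacobi semigroups. A. Davini and M. Zavidovique [5] showed that such commutators need not vanish for nonconvex Hamiltonians in involution.

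Convex-concavity survives the addition of a bilinear form. We therefore write $L+B$ for $L(x,y)+\langle Bx\mid y\rangle$ and consider
$$\mathcal E(L)=\{B:\ \Delta(L+B)=0\}.\tag{1.4}$$
Let $L$ be continuous on $\mathbf R^n\times\mathbf R^m$ and satisfy the growth condition (2.2). Then:

- $\mathcal E(L)$ is a real algebraic set (Theorem 3.1);
- if $n=m$ and $K$ is not convex-concave, there is a matrix $A$ such that $\det(B-A)=0$ on $\mathcal E(L)$ (Theorem 3.2).

In particular, when $n=m$, the function $K$ is convex-concave as soon as $\Delta(L+tI)=0$ for $n+1$ values of $t$. This is a converse to the minimax theorem which requires no smoothness. A radial example shows that the number $n+1$ cannot be lowered, even if all parameters $\lambda,\mu$ are used (Theorem 4.2).

We then make the converse quantitative for Lipschitz functions, with $n=m$ and $\lambda=\mu=1$. The gap of $L+B$ is governed by
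$$\delta^3\,\sigma(B-A)^2,\tag{1.5}$$
where $\delta$ measures the distance from $K$ to the convex-concave functions, $\sigma$ is the least singular value, and $A$ is a matrix of norm $O(1/\delta)$. Theorem 5.1 gives the lower bound, and Theorem 5.2 a matching example for every $A$ of norm at most $c/\delta$. The exponents $3$ and $2n+1$ follow (Corollary 5.3).

The tool is the partial Legendre–Fenchel transform of R.T. Rockafellar [11], which turns a bilinear perturbation into a change of affine slice. The closest earlier results that we know concern extreme points of slices. These are L. Dubins' theorem [6] and the criterion of Y. Li and W. Xie [9], in terms of faces, for a convex relaxation to be exact under every system of $m$ linear constraints. The face condition in Corollary 3.3 is an analogue of that criterion. We have not found the algebraicity of (1.4), the determinantal converse, or the lower bounds in the literature.

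Finally, we show which of these results survive in infinite dimension (Theorem 6.2).

## 2. PARTIAL HULLS OF A BIVARIATE FUNCTION AND THEIR CONVEX PARENTS

Unless otherwise stated, $X=\mathbf R^n$ and $Y=\mathbf R^m$ are Euclidean, $n,m\ge1$, and $\lambda,\mu>0$ are fixed. The definitions also make sense in Hilbert spaces. For a linear operator $B$ we put $\sigma(B)=\inf_{|e|=1}|Be|$.

### 2.1. Linear perturbations

For a function $S$ on $X\times Y$ and $w=(p,q)$, set
$$S_w(x,y)=S(x,y)-\langle p\mid x\rangle+\langle q\mid y\rangle,\qquad v^\uparrow(S)=\inf_x\sup_yS,\qquad v^\downarrow(S)=\sup_y\inf_xS.$$
Expanding the squares in (1.1) gives
$$\Delta(L+B)=\sup_w\big\{v^\uparrow((K+B)_w)-v^\downarrow((K+B)_w)\big\}.\tag{2.1}$$
This quantity is unchanged if we translate $K$ or add an affine function to it.

We assume that $L$ is real-valued and continuous, and that for every $R>0$ there is $c$ with
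$$K(x,y)\ge R|x|-c\quad\text{if }|y|\le R,\qquad\quad K(x,y)\le c-R|y|\quad\text{if }|x|\le R.\tag{2.2}$$
This condition is stable under the addition of bilinear and affine terms. It holds for all $\lambda,\mu$ if $L$ is Lipschitz, or finite and convex-concave. It makes both values in (2.1) finite and attained.

We use two classical facts.

**(M)** *A finite continuous convex-concave function $S$ on a product of Hilbert spaces has a saddle point if $S(x,0)\to+\infty$ as $|x|\to\infty$ and $S(0,y)\to-\infty$ as $|y|\to\infty$* ([7], Chap. VI, Proposition 2.2).

**(C)** *If $\psi$ is continuous on $\mathbf R^n$ and $\psi(x)/|x|\to+\infty$, then $\psi^{**}(x)$ is the minimum of $\sum_{i=0}^n\theta_i\psi(x_i)$ over the convex combinations $x=\sum_{i=0}^n\theta_ix_i$* ([13], 2.31 and 3.47).

### 2.2. The two hulls

Let $K^\vee$ be the closed convex hull of $K$ in $x$, and $K^\wedge$ its closed concave hull in $y$. Thus $K^\vee\le K\le K^\wedge$. Both operations commute with the addition of bilinear and affine terms. They leave unchanged $\inf_x$ and $\sup_y$ respectively. The *defect*
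$$\delta(L)=\sup\,(K^\wedge-K^\vee)\tag{2.3}$$
vanishes exactly when $K$ is convex-concave.

**Lemma 2.1.** *The function $H=(K^\vee)^\wedge$ is finite and convex-concave, and $K^\vee\le H\le K^\wedge$. For all $B$ and $w$, the function $(H+B)_w$ has a saddle point, and its saddle value $v$ satisfies*
$$v^\downarrow((K+B)_w)\le v\le v^\uparrow((K+B)_w).\tag{2.4}$$
*Moreover $\Delta(L+B)\le2\delta(L)$. If $d$ is the uniform distance from $K$ to the finite convex-concave functions, then $d\le\delta(L)\le2d$.*

**Proof.** By (2.2) both hulls are finite, and clearly $K^\vee\le H\le K^\wedge$. The function
$$\Phi(x,q)=\sup_y\{K^\vee(x,y)+\langle q\mid y\rangle\}$$
is jointly convex. Hence $H(x,y)=\inf_q\{\Phi(x,q)-\langle q\mid y\rangle\}$ is convex in $x$, as well as concave in $y$. It is continuous by [12], Theorem 35.1.

The lower bound in (2.2) passes to $K^\vee$ and the upper bound to $K^\wedge$. So $H$ satisfies (2.2), and (M) applies. Replacing $K$ by $K^\vee$ does not change the left side of (2.4), and replacing it by $K^\wedge$ does not change the right side. This proves (2.4).

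Since $|K-H|\le\delta(L)$, we have $d\le\delta(L)$ and $\Delta(L+B)\le2\delta(L)$. Finally, if $H'$ is convex-concave and $|K-H'|\le d'$, then $H'-d'\le K^\vee\le K^\wedge\le H'+d'$. ∎

The partial Legendre–Fenchel transforms of $K$ and $H$ are
$$F(x,q)=\max_y\{K(x,y)+\langle q\mid y\rangle\},\qquad\Phi(x,q)=\max_y\{H(x,y)+\langle q\mid y\rangle\}.\tag{2.5}$$
They are finite and continuous, $\Phi$ is convex, and $\Phi\le F$. Given $B$ and $q$, consider their slices
$$\psi(x)=F(x,q+Bx),\qquad\phi(x)=\Phi(x,q+Bx).\tag{2.6}$$
Both are superlinear, since $\psi\ge\phi\ge H(\cdot,0)$. In (2.4) we have
$$v^\uparrow((K+B)_w)=\min(\psi-p),\qquad v=\min(\phi-p),\tag{2.7}$$
where $p$ stands for the linear form $\langle p\mid\cdot\rangle$.

Statements about $v^\downarrow$ follow by symmetry. One replaces $K$ by $K^\sharp(y,x)=-K(x,y)$, $H$ by $H^\sharp$, and $B$ by $-B^T$. The function $H^\sharp$ lies between the two hulls of $K^\sharp$. We denote the corresponding transforms (2.5) by $F^\sharp$ and $\Phi^\sharp$.

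### 2.3. Flat directions

For a finite convex function $f$, let
$$D_f(u)=\{d:\ f(u+td)+f(u-td)=2f(u)\text{ for some }t>0\}.$$
Let $Z$ be the convex set on which $f$ equals a given affine support at $u$. Then $d\in D_f(u)$ means that $u\pm td\in Z$ for some $t>0$. Hence $D_f(u)$ is a linear subspace.

**Lemma 2.2.** *Let $\phi\le\psi$ be continuous on $\mathbf R^n$, with $\phi$ convex and superlinear. Then $\min(\psi-p)=\min(\phi-p)$ for every $p$ if and only if $\psi(x)=\phi(x)$ whenever $D_\phi(x)=\{0\}$.*

**Proof.** An extreme point $x$ of the compact convex set $\operatorname{argmin}(\phi-p)$ has $D_\phi(x)=\{0\}$. This proves sufficiency.

Conversely, equality of the minima gives $\phi=\psi^{**}$. By (C), we can write $x=\sum\theta_ix_i$ and $\phi(x)=\sum\theta_i\psi(x_i)$ with all $\theta_i>0$. Then $\phi$ is affine on the convex hull of the $x_i$, of which $x$ is a relative interior point. If $D_\phi(x)=\{0\}$, all the $x_i$ equal $x$, and $\phi(x)=\psi(x)$. ∎

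## 3. THE BILINEAR PERTURBATIONS WITHOUT GAP FORM AN ALGEBRAIC SET

**Theorem 3.1.** *Let $L$ be continuous and satisfy (2.2). Then $B\in\mathcal E(L)$ if and only if both of the following hold:*

*(a) whenever $F(u)>\Phi(u)$, the space $D_\Phi(u)$ contains a nonzero vector $(\xi,B\xi)$;*

*(b) whenever $F^\sharp(u)>\Phi^\sharp(u)$, the space $D_{\Phi^\sharp}(u)$ contains a nonzero vector $(\eta,-B^T\eta)$.*

*Consequently $\mathcal E(L)$ is a real algebraic set. In particular, it either contains all matrices or has Lebesgue measure zero.*

**Proof.** The gap vanishes exactly when both inequalities in (2.4) are equalities for all $w$. For the slices (2.6),
$$D_\phi(x)=\{\xi:\ (\xi,B\xi)\in D_\Phi(x,q+Bx)\}.$$
Every point of $X\times Y$ has the form $(x,q+Bx)$. By (2.7) and Lemma 2.2, the right inequality in (2.4) is therefore an equality for all $w$ if and only if (a) holds. Symmetrically, (b) corresponds to the left inequality.

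The subspaces in (a) and (b) do not depend on $B$. For a fixed subspace $D$, the condition in (a) says that the map $(\xi,\zeta)\mapsto\zeta-B\xi$ is not injective on $D$. This is expressed by the vanishing of minors, which are polynomials in $B$. The same holds in (b). Any intersection of algebraic sets is algebraic. ∎

The next step is to show that some of these subspaces are graphs of linear maps.

**Theorem 3.2.** *Let $L$ be continuous and satisfy (2.2).*

*(a) If $K^\wedge\ne H$, there is a matrix $A$ such that $B-A$ is not injective for any $B\in\mathcal E(L)$.*

*(b) If $K^\vee\ne H$, there is a matrix $A$ such that $B-A$ is not surjective for any $B\in\mathcal E(L)$.*

*(c) If $n=m$ and $K$ is not convex-concave, there is a matrix $A$ such that*
$$\mathcal E(L)\subset\{B:\ \det(B-A)=0\}.\tag{3.1}$$
*In particular, $\Delta(L+tI)=0$ for at most $n$ real numbers $t$.*

**Proof.** (a) Choose $x_0$ with $K^\wedge(x_0,\cdot)\ne H(x_0,\cdot)$. These two functions are finite and concave. Hence there is $y_0$ such that $K^\wedge(x_0,y_0)>H(x_0,y_0)$ and $H(x_0,\cdot)$ is differentiable at $y_0$. Put $q_0=-\nabla_yH(x_0,y_0)$ and $u_0=(x_0,q_0)$. Then
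$$\Phi(u_0)=H(x_0,y_0)+\langle q_0\mid y_0\rangle<K^\wedge(x_0,y_0)+\langle q_0\mid y_0\rangle\le F(u_0).$$

Suppose that $(0,\zeta)\in D_\Phi(u_0)$. For some $t>0$, the two inequalities
$$\Phi(x_0,q_0\pm t\zeta)\ge H(x_0,y_0)+\langle q_0\pm t\zeta\mid y_0\rangle$$
add up to an equality, so both are equalities. Thus $y_0$ maximizes $H(x_0,\cdot)+\langle q_0+t\zeta\mid\cdot\rangle$. Differentiability forces $\zeta=0$.

It follows that $D_\Phi(u_0)$ is the graph of a linear map defined on a subspace of $X$. Extend this map to $A:X\to Y$. If $B\in\mathcal E(L)$, Theorem 3.1 provides $\xi\ne0$ with $B\xi=A\xi$.

(b) follows by symmetry.

(c) We have $K^\vee\ne K^\wedge$, so (a) or (b) applies. ∎

In unequal dimensions the functions without gap can still be described. By symmetry we may take $n\ge m$.

**Corollary 3.3.** *Let $n\ge m$, and let $L$ be continuous and satisfy (2.2). The following are equivalent:*

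*(i) $\mathcal E(L)$ has positive Lebesgue measure;*

*(ii) $\mathcal E(L)$ contains all matrices;*

*(iii) $K^\vee$ is concave in $y$, and $F(u)=\Phi(u)$ whenever $\dim D_\Phi(u)\le m$.*

**Proof.** Theorem 3.1 gives (i) $\Leftrightarrow$ (ii).

Under (ii), Theorem 3.2 (b) forces $K^\vee=H$. A subspace of $X\times Y$ of dimension at most $m$ meets the graph of some $B$ only at $0$, because graphs are dense in the Grassmannian of $n$-planes. Theorem 3.1 (a) then yields (iii).

Under (iii), we have $H=K^\vee$, so $F^\sharp=\Phi^\sharp$ and condition (b) of Theorem 3.1 is void. Condition (a) holds for all $B$ by counting dimensions. ∎

If the two variables are already sufficiently coupled, no perturbation is needed.

**Proposition 3.4.** *Let $L$ be continuous, satisfy (2.2), and be differentiable in each variable. Assume that all the maps $x\mapsto\nabla_yL(x,y)$ and $y\mapsto\nabla_xL(x,y)$ are injective. Then $\Delta(L)=0$ if and only if $K$ is convex-concave.*

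**Proof.** Sufficiency follows from Lemma 2.1. Suppose $\Delta(L)=0$ and fix $w$. The saddle points of $K_w$ form a nonempty product set on which both partial gradients of $K_w$ vanish. By injectivity this set is a single point $(x_1,y_1)$.

Take $B=0$ in (2.6). By Lemma 2.2, each extreme point of $\operatorname{argmin}(\phi-p)$ minimizes $\psi-p$, and so equals $x_1$. The same argument applies to $y_1$. Thus $(x_1,y_1)$ is the only saddle point of $H_w$.

Every point $z$ is a saddle point of some $H_w$, hence of $K_w$. This gives $K^\vee(z)=K^\wedge(z)$. ∎

## 4. A RADIAL EXAMPLE. FAMILIES OF PERTURBATIONS WHICH DETECT CONVEX-CONCAVITY

The mechanism of the following example is that of the "hard case" in trust region problems [10].

**Proposition 4.1.** *Let $X\neq\{0\}$ and $Y$ be Hilbert spaces, and let $L(x,y)=-|x|$. For every bounded operator $B$ and all $\lambda,\mu>0$,*
$$\Delta(L+B)=\frac{\lambda^2\mu\,\sigma(B)^2}{2\,(1+\lambda\mu\,\sigma(B)^2)}.\tag{4.1}$$

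**Proof.** Up to the same additive constant, the parts of $K$ and $K^\vee$ that depend on $x$ are
$$k(x)=\frac{(|x|-\lambda)^2}{2\lambda},\qquad k^\vee(x)=\frac{(|x|-\lambda)_+^2}{2\lambda}.$$
Put $g(x)=\frac\mu2|Bx+q|^2-\langle p\mid x\rangle$. By (M) applied to $(K^\vee+B)_w$, the gap at $w$ equals $\inf(k+g)-\min(k^\vee+g)$.

Let $x_0$ minimize $k^\vee+g$. If $|x_0|\ge\lambda$, the gap is zero. Otherwise $\nabla g(x_0)=0$. Take $s\in[0,\lambda]$ and a unit vector $e$, with its sign chosen so that $\langle e\mid x_0\rangle\ge0$. There is $s'\in[0,s]$ with $s\le|x_0+s'e|\le\lambda$. Testing at $x_0+s'e$ bounds the gap by
$$\frac{(\lambda-s)^2}{2\lambda}+\frac\mu2s^2|Be|^2.$$
The infimum of this expression over $s$ and $e$ is the right side of (4.1). It is exactly the gap at $w=0$. ∎

Say that a family $\mathcal B$ of matrices *detects convex-concavity* if the following holds. Whenever a continuous $L$ satisfies (2.2) and $\Delta(L+B)=0$ for all $\lambda,\mu>0$ and all $B\in\mathcal B$, the function $L$ is convex-concave.

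**Theorem 4.2.** *(a) If $n=m$, a family $\mathcal B$ detects convex-concavity if and only if it is contained in no hypersurface $\det(B-A)=0$. The least size of such a family is $n+1$.*

*(b) If $n\ne m$, no family detects convex-concavity.*

**Proof.** (a) Suppose that $\mathcal B$ lies in no such hypersurface, and let $L$ be as in the definition. By Theorem 3.2, $K$ is convex-concave for all $\lambda,\mu$. Letting $\lambda,\mu\to\infty$ shows that $L$ is convex-concave.

Conversely, given $A$, take
$$L(x,y)=-|x|-\langle Ax\mid y\rangle.\tag{4.2}$$
By (4.1), $\mathcal E(L)$ is exactly $\{B:\det(B-A)=0\}$, for all $\lambda,\mu$.

No hypersurface of this form contains $n+1$ distinct multiples of $I$. On the other hand, any matrices $B_1,\dots,B_n$ lie in the one defined by $Ae_j=B_je_j$, where $(e_j)$ is the standard basis.

(b) If $n>m$, then $\sigma(B)=0$ for every $B$, and Proposition 4.1 applies. The case $n<m$ is symmetric. ∎

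## 5. LOWER BOUNDS FOR THE GAP OF LIPSCHITZ FUNCTIONS AND THEIR OPTIMALITY

In this section $X=Y=\mathbf R^n$ and $\lambda=\mu=1$. Other parameters reduce to these by rescaling $x$ and $y$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $L$ be 1-Lipschitz. The operations $L\mapsto(L+Q)^\vee-Q$ and $L\mapsto(L+Q)^\wedge-Q$ preserve order and commute with the addition of constants. They also commute with translations, since a translate of $Q$ differs from $Q$ by an affine function. Therefore
$$K^\vee-Q,\quad H-Q,\quad K^\wedge-Q\quad\text{are 1-Lipschitz.}\tag{5.1}$$
The inequality $\frac12s^2-s\ge-\frac12$ shows that each hull is within $\frac12$ of $K$. Thus $\delta(L)\le1$.

**Theorem 5.1.** *Let $L$ be 1-Lipschitz, with $\delta=\delta(L)>0$, and let $0<\varepsilon<\delta/(5(n+1))$. There is a matrix $A$ with $\|A\|\le41\sqrt n/\delta$ such that, for every $B$,*
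$$\Delta(L+B)\le\varepsilon\quad\Longrightarrow\quad\delta^3\,\sigma(B-A)^2\le Cn^3\varepsilon.\tag{5.2}$$

**Proof.** *Step 1: choice of a base point.* One of the functions $K^\wedge-H$ and $H-K^\vee$ exceeds $2\delta/5$ at some point $\bar z$. Transposition preserves $\sigma$ for square matrices, so by symmetry we may assume it is the first. Put $r=\delta/20$. By (5.1),
$$K^\wedge-H>\delta/5\quad\text{on the closed ball of center $\bar z$ and radius }2r.\tag{5.3}$$

Let $z_0$ minimize $(H-Q)(z)+|z-\bar z|^2/r$ over $X\times Y$. Comparison with $\bar z$ gives $|z_0-\bar z|\le r$. At $z_0$, the function $H$ is touched from below by a quadratic function whose Hessian is at least $-(1+2/r)I$.

Set $M=41/\delta\ge1+2/r$. Translating $z_0$ to the origin and subtracting an affine function from $K$ and $H$, we arrange that
$$H(0)=0,\qquad H(z)\ge-\tfrac M2|z|^2\quad\text{for all }z.$$
Convexity in $x$ then gives $H(x,0)\ge0$. Every supergradient of $H(0,\cdot)$ at $0$ must vanish, so $H(0,y)\le0$. From (2.5) and (5.3) we derive
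$$\Phi(0)=0,\qquad\Phi\ge0,\qquad\Phi(x,q)\ge\frac{|q|^2}{2M}-\frac M2|x|^2,\tag{5.4}$$
$$F(x,q)\ge K^\wedge(x,0)>\delta/5\quad\text{if }|x|\le r.\tag{5.5}$$

*Step 2: the matrix $A$.* The set
$$\Sigma=\{u:\ \Phi(u)\le\varepsilon,\ \Phi(-u)\le\varepsilon\}$$
is a closed symmetric convex neighborhood of $0$. Let $\|\cdot\|_\Sigma$ be its gauge, and put $\rho=\sqrt{2M\varepsilon}$. By (5.4), $|q|\le\rho+M|x|$ on $\Sigma$. By homogeneity,
$$|q|\le\rho\|u\|_\Sigma+M|x|\quad\text{for all }u=(x,q).$$

By the Hahn–Banach theorem, a linear form dominated by a sum of two seminorms is a sum of two linear forms, each dominated by one of them. Apply this to each coordinate $q_i$. We obtain $q_i=f_i(u)+\langle a_i\mid x\rangle$, with $|f_i(u)|\le\rho\|u\|_\Sigma$ and $|a_i|\le M$. The matrix $A$ with rows $a_i$ satisfies
$$\|A\|\le\sqrt n\,M,\qquad|q-Ax|\le\sqrt n\,\rho\quad\text{for }(x,q)\in\Sigma.\tag{5.6}$$

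*Step 3: a small gap produces a long chord of $\Sigma$.* Suppose $\Delta(L+B)\le\varepsilon$, and take $q=0$ in (2.6). By (2.4) and (2.7), for every $p$,
$$\min(\psi-p)\le\min(\phi-p)+\varepsilon\le\phi(0)+\varepsilon=\varepsilon.$$
Thus $\psi^{**}(0)\le\varepsilon$. By (C), there is a convex combination with
$$\sum_{i=0}^n\theta_ix_i=0,\qquad\sum_{i=0}^n\theta_i\psi(x_i)\le\varepsilon,\qquad\theta_0\ge\frac1{n+1}.$$
Since $\psi\ge0$, we have $\psi(x_0)\le(n+1)\varepsilon<\delta/5$. Hence $|x_0|>r$ by (5.5).

Put $\xi=\theta_0x_0=-\sum_{i\ge1}\theta_ix_i$. Since $\phi$ is convex, $\phi(0)=0$ and $0\le\phi\le\psi$,
$$\phi(\xi)\le\theta_0\psi(x_0)\le\varepsilon,\qquad\phi(-\xi)\le\sum_{i\ge1}\theta_i\psi(x_i)\le\varepsilon.$$
So $(\xi,B\xi)\in\Sigma$ and $|\xi|>r/(n+1)$. Now (5.6) gives
$$\sigma(B-A)^2\le\frac{2n(n+1)^2M\varepsilon}{r^2},$$
which is (5.2). ∎

Every matrix of this order of size occurs, and the dependence on $\delta$ and $\sigma$ cannot be improved.

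**Theorem 5.2.** *Let $0<\delta\le1/1152$ and $\|A\|\le1/(1152\,\delta)$. There is a 1-Lipschitz function $L$ with $\delta(L)=\delta$ such that*
$$\Delta(L+B)\le C\delta^3\,\sigma(B-A)^2\quad\text{for every }B.\tag{5.7}$$

**Proof.** Put $a=48\delta$ and $M=1/(24a)$. Then $\|A\|\le M$ and $\delta=Ma^2/2$. Let $V\subset\mathbf R^n$ be the closed ball of radius $3a$ about $0$. On $V\times V$, the function
$$\Theta_0(x,y)=-\langle Ax\mid y\rangle-\tfrac M2|y|^2$$
is $\frac14$-Lipschitz in each variable. We extend it by
$$\Theta(x,y)=\min_{\xi\in V}\max_{\eta\in V}\Big\{\Theta_0(\xi,\eta)+\tfrac14|x-\xi|-\tfrac14|y-\eta|\Big\}.$$
This function is convex in $x$. Exchanging min and max, by the minimax theorem on compact convex sets, shows that it is concave in $y$. It is $\frac14$-Lipschitz in each variable. On $V\times V$ it equals $\Theta_0$, because $(\xi,\eta)=(x,y)$ is then a saddle point. Define
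$$H_0=\Theta+\tfrac12(|x|-a)_+^2-\tfrac12|y|^2,\qquad b=\tfrac1{48}(a-|x|-|y|)_+,\qquad K=H_0+b.$$

The Lipschitz constant of $L=K-Q$ is at most $\sqrt2(\frac14+\frac1{48})+a<1$. Since $H_0$ is convex-concave and $0\le b\le\delta$, we have $\delta(L)\le\delta$. Equality holds because $K(0,0)=\delta$, while $K(x,0)=0$ for $|x|=a$.

Write $\sigma=\sigma(B-A)$. We prove that $\Delta(L+B)\le a^2\sigma^2/(2M)=12a^3\sigma^2$. If $\sigma\ge M$, this follows from $0\le b\le\delta$. So assume $\sigma<M$.

Fix $w$. Let $(x_1,y_1)$ be a saddle point of $S=(H_0+B)_w$, with value $v$. Then $v^\downarrow(S+b)\ge v$, and it remains to bound $v^\uparrow(S+b)$.

*Case 1: $|x_1|\ge a$.* Here $b(x_1,\cdot)=0$, so $v^\uparrow(S+b)\le v$.

*Case 2: $|x_1|<a$ and $|y_1|\ge2a$.* Let $|y|\le a$. The concave function $S(x_1,\cdot)$ is nondecreasing along the segment from $y$ to $y_1$. The initial part of this segment, of length $a$, lies in $V$. There the second derivative is at most $-M$, so
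$$S(x_1,y)\le v-Ma^2/2=v-\delta.$$
For $|y|>a$ we have $b=0$. Again $v^\uparrow(S+b)\le v$.

*Case 3: $|x_1|<a$ and $|y_1|<2a$.* For $|x_1+\xi|\le a$ and $y\in V$,
$$S(x_1+\xi,y)=v+\langle(B-A)\xi\mid y-y_1\rangle-\tfrac{M+1}2|y-y_1|^2.$$
Choose a unit vector $e$ with $|(B-A)e|=\sigma$ and $\langle e\mid x_1\rangle\ge0$. Take $\xi=se$, with $0<s\le a$ and $|x_1+\xi|=a$. Then $b(x_1+\xi,\cdot)=0$.

The right side above attains its maximum within distance $a\sigma/M<a$ of $y_1$, hence in the interior of $V$. By concavity this is the global maximum of $S(x_1+\xi,\cdot)$. Thus $v^\uparrow(S+b)\le v+a^2\sigma^2/(2M)$. ∎

For a nonempty family $\mathcal B$ of matrices of norm at most one, define
$$\gamma_{\mathcal B}(\delta)=\inf\Big\{\sup_{B\in\mathcal B}\Delta(L+B):\ L\text{ is 1-Lipschitz},\ \delta(L)=\delta\Big\},$$
$$s_{\mathcal B}(R)=\inf_{\|A\|\le R}\ \sup_{B\in\mathcal B}\sigma(B-A).$$

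**Corollary 5.3.** *For $0<\delta\le1/1152$,*
$$c\,n^{-3}\delta^3\,s_{\mathcal B}\Big(\frac{41\sqrt n}\delta\Big)^2\le\gamma_{\mathcal B}(\delta)\le C\delta^3\,s_{\mathcal B}\Big(\frac1{1152\,\delta}\Big)^2.\tag{5.8}$$
*In particular:*

*(a) if $\mathcal B$ contains the orthogonal matrices, then $c\,n^{-3}\delta^3\le\gamma_{\mathcal B}(\delta)\le C\delta^3$;*

*(b) if $\mathcal B=\{tI:t\in T\}$, where $T\subset[-1,1]$ has at least $n+1$ points, then $\gamma_{\mathcal B}(\delta)$ lies between two positive multiples of $\delta^{2n+1}$, with constants depending only on $n$ and $T$.*

**Proof.** Taking $A=0$ shows that $s_{\mathcal B}\le1$. The lower bound in (5.8) is therefore immediate when the supremum of the gaps is at least $\delta/(5(n+1))$. Otherwise, apply Theorem 5.1 and let $\varepsilon$ decrease to that supremum. The upper bound is Theorem 5.2.

(a) Write $A=OP$, with $O$ orthogonal and $P$ symmetric positive semidefinite. For $B=-O$ we get $\sigma(B-A)=\sigma(I+P)\ge1$. So $s_{\mathcal B}=1$.

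(b) Choose distinct $t_0,\dots,t_n\in T$. The polynomial $\chi(t)=\det(tI-A)$ is monic of degree $n$, so
$$\sum_j\frac{\chi(t_j)}{\prod_{i\ne j}(t_j-t_i)}=1.$$
Hence $\max_j|\chi(t_j)|\ge c_T>0$, independently of $A$. Since $|\chi(t)|\le\sigma(tI-A)(1+\|A\|)^{n-1}$ for $|t|\le1$, we obtain
$$s_{\mathcal B}(R)\ge c_T(1+R)^{1-n}.$$

In the other direction, let $Ae_1=0$ and $Ae_i=Re_{i-1}$ for $i\ge2$. The vector $e=\sum_i(t/R)^{i-1}e_i$ satisfies $|e|\ge1$ and $(tI-A)e=t^nR^{1-n}e_n$. Thus $s_{\mathcal B}(R)\le R^{1-n}$. Both bounds are now substituted in (5.8). ∎

**Comments**

(1) Using all $t\in[-1,1]$ gives no better exponent than using $n+1$ values of $t$.

(2) We do not claim that the dependence on $n$ of the constants is optimal.

## 6. INFINITE DIMENSIONAL SPACES

Here $X=Y$ is a Hilbert space, and $\lambda,\mu$ are again arbitrary. A strong coupling reveals the defect in every dimension.

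**Proposition 6.1.** *Let $L$ be $\ell$-Lipschitz. Let $B$ be a bounded operator with $\sigma(B)\ge\tau$ and $\sigma(B^*)\ge\tau$, where $\tau\ge1/\min(\lambda,\mu)$. Then*
$$\Delta(L+B)\ge\delta(L)-\frac{4\ell^2}\tau.\tag{6.1}$$

**Proof.** By translation invariance, it suffices to bound the gap at $w=0$ from below by $(K^\wedge-K^\vee)(0)-4\ell^2/\tau$.

Define $F$ by (2.5), with a supremum. Then $K^\wedge(0)=\inf_qF(0,q)$, and the Lipschitz condition gives
$$K^\wedge(0)\le L(0)+\tfrac\mu2\ell^2,\qquad F(0,q)\ge L(0)+\tfrac\mu2(|q|-\ell)_+^2.$$
It follows that
$$F(0,q)\ge K^\wedge(0)+\mu\ell\,(|q|-2\ell)_+\ge K^\wedge(0)+\frac\ell\tau(|q|-2\ell).$$
For every $x$ we have $|Bx|\ge\tau|x|$, and therefore
$$\sup_y\,(K+B)(x,y)\ge F(0,Bx)-\ell|x|\ge K^\wedge(0)-\frac{2\ell^2}\tau.$$
Symmetrically, $v^\downarrow(K+B)\le K^\vee(0)+2\ell^2/\tau$. ∎

**Theorem 6.2.** *Let $X=Y$ be an infinite dimensional Hilbert space. Consider the functions $L$ which are sums of a Lipschitz function and a bounded bilinear form.*

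*(a) If $K$ is not convex-concave, the set $\{t\in\mathbf R:\Delta(L+tI)=0\}$ is bounded.*

*(b) Every nonempty compact subset of $\mathbf R$ is the set in (a) for some such $L$, simultaneously for all $\lambda,\mu$.*

*(c) For every $R>0$ there is such an $L$, not convex in $x$, with $\Delta(L+B)=0$ for all $\|B\|<R$ and all $\lambda,\mu$.*

**Proof.** (a) The bilinear part of $L$ does not affect the defect. Absorb it into $B$, and apply (6.1) for large $|t|$.

(b) Take (4.2) with a diagonal self-adjoint operator $A$ having the prescribed spectrum, and use (4.1).

(c) Choose an operator $S$ with $SS^*=I$ and a vector $e\ne0$ with $Se=0$. Take (4.2) with $A=RS$. If $\|B\|<R$, the equation $x=e+R^{-1}S^*Bx$ has a solution, necessarily nonzero. It satisfies $Ax=Bx$. Hence $\sigma(B-A)=0$, and (4.1) applies. ∎

We collect the finite dimensional results in a diagram. For continuous $L$ on $\mathbf R^n\times\mathbf R^n$ satisfying (2.2):
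$$\begin{array}{ccc}
K\text{ is convex-concave}&\overset{\text{Thm. 3.2}}{\Longleftrightarrow}&\Delta(L+tI)=0\text{ for }n+1\text{ values of }t\\[2pt]
\Updownarrow\ {\scriptstyle\text{Lemma 2.1, Thm. 3.2}}&&\\[2pt]
\Delta(L+B)=0\text{ for all }B&\overset{\text{Thm. 3.1}}{\Longleftrightarrow}&\mathcal E(L)\text{ has positive measure}
\end{array}$$
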